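# The Price of Confidence in Managing Self-Learning Experts under Per-Round Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of managing $K$ self-learning experts when at most $M$ of them can be trained per round. For experts whose realized regret after $n$ updates is at most $n^\alpha$, Latypov et al. obtained the rate $\tilde O(\sqrt{KT/M}+(K/M)^{1-\alpha}T^\alpha)$. We prove that the best bound that can hold with probability $1-\delta$ is, up to logarithmic factors and the trivial cap $T$,
$$
\Big(\frac KM\Big)^{1-\alpha}T^\alpha+\min\Big\{\sqrt T,\ \min(K,1/\delta)^{1-\alpha}\,T^\alpha\Big\}.
$$
The known rate is therefore optimal for $\alpha\ge 1/2$, but not for $\alpha<1/2$. In the latter range the term $\sqrt{KT/M}$ can be removed, and confidence has a price that is polynomial in $1/\delta$. In particular, for long horizons and $\delta\le 1/K$, training all experts in every round is no better, up to a constant factor, than training one. Our characterization covers heterogeneous regret bounds. The lower bound uses bounded losses and experts whose guarantees hold with probability one.

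## 1 Introduction

Suppose an operator serves one of $K$ models and can afford to update $M$ of them per round. Each model comes with a bound on its cumulative excess loss. The operator must promise a similar bound for the service, and the promise may fail with probability at most $\delta$. How much does a larger training budget improve this promise?

Latypov et al. [1] introduced this problem and the M-LCB algorithm. Their bound improves polynomially with $M$ and depends polylogarithmically on $1/\delta$. We show that the optimal bound behaves differently when the experts learn quickly. A model trained in the background may get lucky. The operator does not collect that luck, but the model can use it to postpone learning without violating its guarantee. Such delays have heavy tails, and parallel training does not remove them. Our contributions are as follows:

- **Minimax characterization:** we determine the optimal regret, up to logarithmic factors, for all $K,M,T$, all $\delta<1/4$, and all expert regret bounds satisfying a mild regularity condition (Theorem 3).
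- **A confidence-dependent lower bound:** it loses no logarithmic factors. It holds even if every proposed decision can be evaluated and redeployed for free (Theorem 2).
- **Matching algorithms:** they deploy only the current decision of a trained expert and need no smoothing wrapper (Theorem 1).
- **Separations:** the price of confidence is absent from the expected regret (Theorem 4), and M-LCB is polynomially suboptimal at constant confidence (Proposition 1).

### 1.1 Related works

**Self-learning experts.** The closest work is [1], whose model and lower confidence index we use. Section 4.2 gives a detailed comparison. For $M=1$ and deterministic optimization oracles, F-LCB [2] already achieves $K^{1-\alpha}T^\alpha$ with no square-root term. Our one-slot procedure is a pathwise version of that argument. The main difficulty here is the interaction of noise with $M>1$.

**Model selection at the meta-level.** The work [3] combines stochastic bandit algorithms by a UCB rule, for exponents in $[1/2,1]$. The works [4, 5] give $\tilde\Omega(\sqrt T)$ lower bounds for combining learners with small *pseudo-regret*. They do not apply here, because the assumption in [1] concerns *realized* losses. In online linear optimization, where regret is observable and learners can be reset, [6] combines $K$ learners at a factor $O(K)$ deterministically and $O(\log K)$ in expectation.

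**Limited advice and high-probability lower bounds.** The rate $\sqrt{KT/M}$ comes from prediction with limited advice [7], where experts do not learn. Minimax quantiles are studied in [8], and high-probability bandit lower bounds in [9]. Our hard experts resemble conservative bandits [10], which take risks only while their past performance leaves room for it.

**Techniques.** Lemma 2 is an empirical Bernstein bound in the style of [11], which we use for stopping as in [12]. Lemma 3 adapts Burkholder's weak-type inequality for the square function [13]. The fallback rule in Hedged-LCB is inspired by specialists [14].

*Table 1. Rates up to logarithms, with $\Phi(m)=m^{1-\alpha}T^\alpha$ and $K\le MT$.*

| Reference | Criterion | Regret rate |
|---|---|---|
| F-LCB [2] | no noise, $M=1$ | $O(\Phi(K))$ |
| M-LCB [1] | probability $1-\delta$ | $\tilde O(\Phi(K/M)+\sqrt{KT/M})$ |
| **This work** | probability $1-\delta$ | $\tilde\Theta(\Phi(K/M)+\min\{\sqrt T,\Phi(K),\Phi(1/\delta)\})$ |
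| **This work** | expectation | $\tilde\Theta(\Phi(K/M))$ |

## 2 Problem Setup

### 2.1 Procedure protocol

Outcomes $\xi^1,\xi^2,\dots$ are i.i.d., and the loss $\ell(u,\xi)$ takes values in $[0,1]$. The horizon $T$ and the budget $1\le M\le K$ are known. Each expert $k$ always holds a current *proposal* in its decision set $\mathbf U_k$.

> **Protocol.** For $t=1,\dots,T$:
> 1. Choose $S_t\subseteq[K]$ with $|S_t|\le M$, and choose a decision $u^t$.
> 2. The outcome $\xi^t$ is drawn, and the procedure incurs $\ell(u^t,\xi^t)$.
> 3. For each $k\in S_t$, observe the loss of its proposal on $\xi^t$. The expert is updated and issues its next proposal.

We consider two kinds of access to the experts.

- *Narrow access:* $u^t$ must be the current proposal of some $k\in S_t$, and only the losses in Step 3 are observed.
- *Wide access:* $u^t$ may be any proposal issued so far, or an average of such proposals when averages are defined. The procedure sees the loss of every such decision on every past outcome.

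M-LCB lies between the two. Theorem 1 uses narrow access, and all lower bounds allow wide access.

### 2.2 Regret

Let $L(u)=\mathbb E\,\ell(u,\xi)$ and $L_k^\star=\min_{u\in\mathbf U_k}L(u)$. Let $L^\star=\min_kL_k^\star$, attained by $k^\star$. As in [1],
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\ell(u^t,\xi^t)-TL^\star .
$$

### 2.3 Self-learning experts

The $i$-th proposal $u_{k,i}$ of expert $k$ depends only on the outcomes of its first $i-1$ updates and on its private randomness, which is independent across experts. Let $x_{k,i}$ be the loss of this proposal at the $i$-th update, and set
$$
X_k(n)=\sum_{i\le n}x_{k,i},\qquad R_k(n)=X_k(n)-nL_k^\star .
$$

**Assumption 1 (Regret envelopes).** The procedure knows functions $U_k:[1,\infty)\to[1,\infty)$ such that $U_k(x)$ is non-decreasing and $U_k(x)/x$ is non-increasing.

Let $\mathcal E$ be the event that $R_k(n)\le U_k(n)$ for every $k$ and every $n\ge1$ reached during the run. An instance is *admissible* if each expert satisfies its envelope for all $n$ with probability one. The *minimax regret at confidence $1-\delta$* is
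$$
\mathcal R_\delta=\inf\{r:\ \text{some procedure has }\mathbb P(\mathrm{Reg}(T)>r)\le\delta\text{ on every admissible instance}\}.
$$

Assumption 2 of [1] asks for envelopes $U_k(\cdot,\delta)$ that hold with probability $1-\delta$. Admissible instances satisfy it for every $\delta$, so our lower bounds apply to that setting. Theorem 1 also applies, because it bounds the probability of large regret on $\mathcal E$. Using the envelopes $U_k(\cdot,\delta/K)$ adds at most $\delta$ to the failure probability.

### 2.4 Examples

The new regime is $U_k(T)\ll\sqrt T$. It includes mistake-bounded learners on realizable data, with constant $U_k$, and gradient descent on a deterministic smooth convex objective, with $U_k(n)=O(1+\ln n)$. It also includes learners with logarithmic online regret whose optimal decision has small loss variance $v$. For these, Bernstein's inequality gives $U_k(n)=\tilde O(1+\sqrt{vn})$ with high probability.

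## 3 The algorithms

Throughout, $\delta\in(0,1/4)$ and $\Lambda=\lceil\log_2(4KT/\delta)\rceil\ge4$.

**Definition 1 (Learning time).** For $\varepsilon\in(0,1]$, let $\tau_k=\tau_k(\varepsilon)=\inf\{x\ge1:U_k(x)\le\varepsilon x\}$.

Assumption 1 makes $U_k$ continuous. Hence $U_k(x)\ge\varepsilon x$ for $1\le x\le\tau_k$, and if $\tau_k<\infty$, then
$$
U_k(\tau_k)=\varepsilon\tau_k\ge1,\qquad U_k(x)\le\varepsilon\max\{x,\tau_k\}. \tag{1}
$$

**Definition 2 (Confidence bounds).** Let $n_k^t$ be the number of updates of expert $k$ before round $t$. Define
$$
\mathtt{LCB}_k(t)=\max_{1\le n\le n_k^t}\frac{X_k(n)-U_k(n)}{n},\qquad
W_k(n)=U_k(n)+4\sqrt{\Lambda Q_k(n)}+4\Lambda,
$$
where $Q_k(n)=\min_{c}\sum_{i\le n}(x_{k,i}-c)^2$ and an empty maximum is $-\infty$.

Both quantities are observable and non-decreasing. On $\mathcal E$ we have $\mathtt{LCB}_k(t)\le L_k^\star$. We use three procedures.

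**Serial-LCB** trains and deploys the expert with the smallest $\mathtt{LCB}$. It uses only one training slot.

**Hedged-LCB** lets $S_t$ consist of the $M$ experts with the smallest $\mathtt{LCB}$. It runs Hedge over $K$ policies and follows a sampled one. Policy $k$ deploys expert $k$ if $k\in S_t$, and a uniformly random member of $S_t$ otherwise. Writing $\ell_{t,k}$ for the loss of $k\in S_t$, Hedge receives the fully observed vector
$$
y_{t,k}=\ell_{t,k}\quad(k\in S_t),\qquad y_{t,k}=\frac1M\sum_{i\in S_t}\ell_{t,i}\quad(k\notin S_t).
$$

**Screen-LCB** runs the serial rule on a small pool. The other $M-1$ slots screen the remaining experts. An expert can join the pool only when a narrow confidence interval shows that it has accumulated little luck. Call expert $k$ *slow* if $\tau_k>\delta T$.

> **Algorithm 1: Screen-LCB** (input: $\varepsilon$, $\delta$, and $M\ge2$)
> 1. Put expert 1 and all slow experts in the pool. Split the others into $M-1$ groups by adding each, in turn, to the group with the smallest total learning time.
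> 2. Set $\rho=512\Lambda^{7/2}\varepsilon T$, $\gamma_j=\rho/2^j$ and $b_j=\lfloor2^j/\Lambda\rfloor$. Epoch $j\ge0$ consists of the rounds $2^j\le t<2^{j+1}$. It is *active* if $\rho\le2^j\le T/2$.
> 3. In every round, train and deploy the pool member with the smallest $\mathtt{LCB}$.
> 4. In an active epoch $j$, an expert outside the pool is *certified* if its current update count $n\ge1$ satisfies $W_k(n)\le\gamma_jn$. In each round of the epoch, each group trains one member that is outside the pool, is not certified, and has fewer than $b_j$ updates. If there is none, its slot idles.
> 5. At the end of an active epoch, add to the pool the certified expert with the smallest average loss, if there is one.

## 4 Regret bounds

**Definition 3 (Feasible accuracy).** An accuracy $\varepsilon\in(0,1]$ is *feasible* if both of the following hold:

- **(F1)** $\max_k\tau_k\le T$ and $\sum_k\tau_k\le MT$.
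- **(F2)** Either $\varepsilon\ge T^{-1/2}$, or $\sum_{k:\,\tau_k>\delta T}\tau_k\le T$.

Let $\varepsilon_\delta$ be the infimum of the feasible accuracies, or $1$ if there are none.

Condition (F1) says that the learning times fit into $M$ slots. Condition (F2) says that, for regret below $\sqrt T$, the slow experts must fit into a *single* slot.

**Theorem 1 (Upper bounds).** Let $\varepsilon$ satisfy (F1).

(a) If $\sum_k\tau_k\le T$, then Serial-LCB has $\mathrm{Reg}(T)\le3\varepsilon T$ on $\mathcal E$.

(b) Hedged-LCB satisfies $\mathbb P\big(\mathcal E\cap\{\mathrm{Reg}(T)>4\varepsilon T+3\sqrt{T\ln(2K/\delta)}\}\big)\le\delta$.

(c) If $M\ge2$ and $\sum_{k:\,\tau_k>\delta T}\tau_k\le T$, then Screen-LCB satisfies $\mathbb P\big(\mathcal E\cap\{\mathrm{Reg}(T)>10^4\Lambda^{9/2}\varepsilon T\}\big)\le\delta$.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. If $\varepsilon\in(0,1]$ is not feasible, then for every procedure with wide access there is an admissible instance with $\mathbb P(\mathrm{Reg}(T)\ge c\,\varepsilon T)>\delta$.

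**Proof idea.** Each expert proposes a noisy, mediocre decision until its envelope forces it to reveal its best one. A slow expert is lucky enough to avoid this for the whole horizon with probability of order $\tau_k/T>\delta$. A procedure could offset its regret by sharing that luck. But when (F2) fails, some expert is lucky with constant probability, while the procedure's own noise is a martingale and is rarely that favorable. So there is an expert whose luck it usually misses, and we make this expert the best one.

**Theorem 3 (Minimax regret).** Under either kind of access,
$$
c\,T\varepsilon_\delta\le\mathcal R_\delta\le10^4\Lambda^{9/2}\,T\varepsilon_\delta .
$$

*Proof.* Every $\varepsilon<\varepsilon_\delta$ is infeasible, so Theorem 2 gives the lower bound. For feasible $\varepsilon$, use Theorem 1(a) if $M=1$, Theorem 1(b) if $\varepsilon\ge T^{-1/2}$, and Theorem 1(c) otherwise. If no accuracy is feasible, use $\mathrm{Reg}(T)\le T$. ∎

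**Corollary 1 (Convergence rates).** Let $U_k(n)=\beta n^\alpha$ with $\beta\ge1$ and $\alpha\in[0,1)$, and set $\Phi(m)=\beta m^{1-\alpha}T^\alpha$. Then
$$
T\varepsilon_\delta=\min\Big\{T,\ \max\big\{\Phi(K/M),\ \min\{\sqrt T,\Phi(K),\Phi(1/\delta)\}\big\}\Big\}.
$$
In two regimes the bounds match up to absolute constants:

(i) If $\delta\le1/K$ and $\Phi(K)\le\sqrt T$, then $\mathcal R_\delta=\Theta(\Phi(K))$ for every $M$.

(ii) If $\Phi(K/M)\ge\sqrt{T\ln(2K/\delta)}$, then $\mathcal R_\delta=\Theta(\min\{T,\Phi(K/M)\})$.

*Proof.* Here $\tau_k=(\beta/\varepsilon)^{1/(1-\alpha)}$, so $\tau_k\le T/m$ if and only if $\varepsilon T\ge\Phi(m)$. Condition (F1) is the case $m=K/M$. The sum in (F2) is at most $T$ exactly when $\tau_k\le\delta T$ or $\tau_k\le T/K$. Parts (i) and (ii) use Theorem 1(a) and 1(b), respectively. ∎

When $\Phi(K)\le\sqrt T$, the rate equals $\Phi(K/M_{\rm eff})$ with
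$$
M_{\rm eff}=\min\{M,\ \max\{1,\delta K\}\}.
$$
Slots beyond $\max\{1,\delta K\}$ then improve the guarantee by logarithmic factors at most.

### 4.1 A connection to expected regret

Define $\bar\varepsilon$ in the same way as $\varepsilon_\delta$, but using only (F1). In the setting of Corollary 1, $T\bar\varepsilon=\min\{T,\Phi(K/M)\}$.

**Theorem 4 (Expected regret).** With wide access, or with the access used by M-LCB, the minimax expected regret over admissible instances lies between $T\bar\varepsilon/16$ and $O(T\bar\varepsilon\log^{5/2}(2KT))$.

### 4.2 Comparison with existing results

Theorem 2 of [1] gives a lower bound that contains $\sqrt{KT/M}$ for every $\alpha$. It does not conflict with our upper bounds, because it does not require the experts to obey an $n^\alpha$ envelope. For $\alpha<1/2$, it uses a class on which every learner has worst-case regret $\Omega(\sqrt n)$. For $1/2<\alpha<1$, it uses unbounded losses, as its authors note. Corollary 1 shows that, under the assumptions of their upper bound, their rate is optimal for $\alpha\ge1/2$ and polynomially improvable for $\alpha<1/2$.

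A sharper analysis of M-LCB cannot close the gap.

**Proposition 1.** In the setting of Corollary 1, let $M=K$. Consider M-LCB with the bounds of [1, Definition 1] and with the averaging or the uniform-sampling wrapper. On some admissible instance, its regret is at least $c\min\{\sqrt T,\Phi(K)\}$ with probability at least $2/3$.

For example, take $\beta=1$, $\alpha=1/4$ and $M=K=T^{1/3}$. Then M-LCB typically suffers regret $\Omega(\sqrt T)$, whereas $\mathcal R_{1/5}=\tilde\Theta(T^{1/4})$.

## 5 Proofs

**Organization.** This section proves Theorem 1 and the upper bound of Theorem 4. Appendix A proves all lower bounds. Appendix B states the standard inequalities that we use.

Since $S_t$ is chosen before $\xi^t$ is drawn, the outcomes received by any single expert are i.i.d. We extend them by fresh draws when needed.

**Lemma 1 (Pathwise bound).** Suppose expert $k$ receives its $n$-th update in a round $t$ with $\mathtt{LCB}_k(t)\le L^\star+g$, where $g\ge0$. Then
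$$
X_k(n)-nL^\star\le ng+\varepsilon(2\tau_k+n).
$$

*Proof.* If $n\ge2$, then $X_k(n-1)\le(n-1)(L^\star+g)+U_k(n-1)$. The last loss is at most $1$. Hence $X_k(n)-nL^\star\le ng+U_k(n)+1$, and this also holds for $n=1$. Now apply (1). ∎

**Lemma 2 (Confidence bounds).** There is an event $\mathcal C$ with $\mathbb P(\mathcal C)\ge1-\delta/4$ such that, on $\mathcal C\cap\mathcal E$, for all $k$ and all reached $n\ge1$,
$$
X_k(n)-W_k(n)\le nL_k^\star\le\sum_{i\le n}L(u_{k,i})\le X_k(n)+W_k(n).
$$

*Proof.* Only the last inequality needs proof. Drop the index $k$ from $x,u,Q,R,U,W$, and set
$$
D_n=\sum_{i\le n}(L(u_i)-x_i),\qquad V_n=\sum_{i\le n}(x_i-L_k^\star)^2 .
$$
Fix an integer $m\ge2$. Let $z_i=(L_k^\star-x_i)/m\ge-1/2$, and let $\bar z_i$ be its conditional mean. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the conditional mean of $e^{z_i-\bar z_i-z_i^2}$ is at most $(1+\bar z_i)e^{-\bar z_i}\le1$. Thus $\exp(D_n/m-V_n/m^2)$ is a supermartingale.

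Let $\mathcal C$ be the event that $D_n\le V_n/m+m\Lambda$ for all $k$, all $n$, and all $m\in\{2,\dots,T+1\}$. By Ville's inequality, $\mathbb P(\mathcal C^c)\le KTe^{-\Lambda}\le\delta/4$.

Work on $\mathcal C\cap\mathcal E$ and suppose $D_n>0$. Since $-D_n\le R(n)\le U(n)$ and $|R(n)|\le n$,
$$
V_n=Q(n)+R(n)^2/n\le Q(n)+U(n)+D_n .
$$
Substituting this and using $m\ge2$ gives $D_n\le U(n)+2Q(n)/m+2m\Lambda$. Take $m=\lfloor\sqrt{Q(n)/\Lambda}\rfloor+2$, which is at most $T+1$ because $Q(n)\le T/4$. Then $D_n\le W(n)$. ∎

The next lemma is the key to the upper bound. An envelope restricts only upward deviations, but it also controls the empirical variance in expectation.

**Lemma 3 (Certification time).** Run expert $k$ alone, and let $\zeta$ be the first $n$ with $R_k(n)>U_k(n)$.

(i) Every stopping time $N$ with $1\le N\le\zeta\wedge T$ satisfies $\mathbb E\,W_k(N)\le31\Lambda^{3/2}\,\mathbb E\,U_k(N)$.

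(ii) Let $\tau_k<\infty$ and $64\Lambda^{3/2}\varepsilon\le\gamma\le1$. Then $N=\min\{n\ge1:W_k(n)\le\gamma n\}\wedge\zeta\wedge T$ satisfies $\mathbb EN\le64\Lambda^{3/2}\varepsilon\tau_k/\gamma$.

*Proof.* (i) Use the notation of the previous proof. The process $R$ is a submartingale with $R(0)=0$ and increments in $[-1,1]$. For $1\le n\le\zeta$, we have $R(n)\le U(n)+1\le2U(n)$.

Put $a=2\,\mathbb E\,U(N)$. For $s\ge1$, let $N'=N\wedge\min\{n:|R(n)|>s\}$. Then $\mathbb ER(N')\ge0$, and
$$
\mathbb E|R(N')|+\mathbb ER(N')=2\,\mathbb E[R(N')^+]\le2a .
$$
In particular, $\mathbb P(N'<N)\le2a/s$. Next, use the identity
$$
V_{N'}=R(N')^2-2\sum_{i\le N'}R(i-1)\big(R(i)-R(i-1)\big).
$$
Here $|R(N')|\le2s$ and $|R(i-1)|\le s$, and the increments have non-negative conditional means. Therefore
$$
\mathbb EV_{N'}\le2s\,\mathbb E|R(N')|+2s\,\mathbb ER(N')\le4sa .
$$
Markov's inequality now gives $\mathbb P(\sqrt{V_N}>s)\le6a/s$. Since $Q(N)\le V_N\le T$, integration yields
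$$
\mathbb E\sqrt{Q(N)}\le1+3a\ln T\le7\Lambda\,\mathbb E\,U(N).
$$
The claim follows from $U\ge1$ and $1+4\Lambda\le3\Lambda^{3/2}$.

(ii) By the definition of $N$ and the monotonicity of $W$, we have $\gamma(N-1)\le W(N)$. Part (i) and (1) give
$$
\gamma\,\mathbb EN\le32\Lambda^{3/2}\,\mathbb E\,U(N)\le32\Lambda^{3/2}\varepsilon(\tau_k+\mathbb EN).
$$
The coefficient of $\mathbb EN$ on the right is at most $\gamma/2$. Rearranging completes the proof. ∎

**Proof of Theorem 1(a).** On $\mathcal E$, the deployed expert always has $\mathtt{LCB}\le L^\star$. Apply Lemma 1 with $g=0$ at the last update of each expert. Summing gives $\mathrm{Reg}(T)\le\varepsilon(2\sum_k\tau_k+T)\le3\varepsilon T$. ∎

**Proof of Theorem 1(b).** Define
$$
A_t=\{k\in S_t:\mathtt{LCB}_k(t)\le L^\star\},\qquad a_t=\frac1M\sum_{k\in A_t}(\ell_{t,k}-L^\star).
$$
Because $\mathtt{LCB}_k$ is non-decreasing, the updates with $k\in A_t$ form an initial segment of the updates of expert $k$. Lemma 1 therefore gives
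$$
\sum_ta_t\le\frac\varepsilon M\Big(2\sum_k\tau_k+MT\Big)\le3\varepsilon T .
$$
On $\mathcal E$, if $k^\star\notin S_t$, then $A_t=S_t$. Hence, on $\mathcal E$,
$$
y_{t,k^\star}-L^\star=a_t+\mathbf 1\{k^\star\in S_t\}(\ell_{t,k^\star}-L^\star)-\mathbf 1\{k^\star\in S_t\}a_t .
$$
The middle terms sum to at most $U_{k^\star}(T)\le\varepsilon T$.

Given the past, $\mathbf 1\{k^\star\in S_t\}a_t$ has non-negative mean and lies in an interval of length $1$. By Azuma–Hoeffding, these terms sum to at least $-\sqrt{T\ln(2/\delta)/2}$ with probability at least $1-\delta/2$.

Finally, by the Hedge bound and Azuma–Hoeffding, with probability at least $1-\delta/2$ the deployed loss exceeds $\sum_ty_{t,k^\star}$ by at most $\sqrt{T\ln(K)/2}+\sqrt{T\ln(2/\delta)/2}$. Adding the bounds proves the claim. ∎

**Proof of Theorem 1(c).** The greedy partition gives each group a total learning time of at most $MT/(M-1)+T\le3T$. There are at most $\log_2T\le\Lambda$ active epochs. In each of them, $64\Lambda^{3/2}\varepsilon\le\gamma_j\le1$. Also $b_j\ge2^j/(2\Lambda)$, because $\varepsilon T\ge1$ implies $2^j\ge\rho\ge\Lambda$.

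*Step 1: The best expert is certified in time.* If $k^\star$ starts in the pool, this step is not needed. Otherwise let $G$ be its group.

Give each $k\in G$ its own i.i.d. list of outcomes. Whenever the slot of $G$ trains $k$, let $\xi^t$ be the next unused entry of that list. In all other rounds, draw $\xi^t$ afresh. The slot chooses at most one expert per round, before $\xi^t$ is drawn, so the law of the run is unchanged.

For an active epoch $j$, let $N_{k,j}$ be the stopping time of Lemma 3(ii) with $\gamma=\gamma_j$, computed by running expert $k$ alone on its list. These variables are independent across $k\in G$, and
$$
\mathbb EN_{k,j}\le\frac{2^j\tau_k}{8\Lambda^2T}.
$$
Since $\tau_{k^\star}\le\delta T$, Markov's inequality gives $\mathbb P(N_{k^\star,j}\ge b_j)\le\delta/(4\Lambda)$. The sum of the means over $G$ is at most $3\cdot2^j/(8\Lambda^2)\le2^j/(2e)$, so the Chernoff bound gives
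$$
\mathbb P\Big(\sum_{k\in G}(N_{k,j}\wedge b_j)\ge2^j\Big)\le2^{-\Lambda}\le\frac{\delta}{4T}.
$$
Exclude these two events for every active epoch, and exclude $\mathcal C^c$. The total excluded probability is less than $\delta$. From now on, work on the rest of $\mathcal E$.

Through the end of epoch $j$, expert $k\in G$ receives at most $N_{k,j}\wedge b_j$ screening updates. Indeed, the caps increase with $j$, the thresholds $\gamma_j$ decrease, and $\zeta$ is not reached on $\mathcal E$. So the slot of $G$ idles in some round of epoch $j$.

If $k^\star$ is outside the pool in that round, it has at most $N_{k^\star,j}<b_j$ updates, so it must be certified. It then remains certified until the epoch ends.

*Step 2: The pool contains a good expert.* At the end of an active epoch $j$, either $k^\star$ is in the pool, or a certified expert $k$ with no larger average loss is added. In the second case, Lemma 2 gives $L_k^\star\le L^\star+2\gamma_j$.

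Set $g_t=8\rho/t$. Every round $t$ of epoch $j+1$ has $2\gamma_j\le g_t$. If $t=1$ or the preceding epoch is inactive, then $g_t\ge1$. Thus in every round the deployed expert has $\mathtt{LCB}\le L^\star+g_t$.

*Step 3: Summation.* Suppose expert $k$ enters the pool with $m_k$ updates and is last deployed in round $t_k$, at its $n_k$-th update. By Lemma 1, its contribution to the regret is at most
$$
n_kg_{t_k}+\varepsilon(2\tau_k+n_k)+\big(m_kL^\star-X_k(m_k)\big). \tag{2}
$$

If $k$ was added after epoch $j$, Lemma 2 bounds the last term by $W_k(m_k)\le\gamma_jb_j\le\rho$. Since $n_k\le t_k$, expression (2) is at most $8\rho+3\varepsilon T+\rho\le10\rho$. There are at most $\Lambda$ such experts.

An initial member has $m_k=0$, and each of its updates is a deployment. Since $g_t$ decreases and the initial pool has total learning time at most $2T$, the initial members together contribute at most
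$$
\sum_{t\le T}g_t+5\varepsilon T\le8\rho(1+\ln T)+\rho\le9\Lambda\rho .
$$
Hence $\mathrm{Reg}(T)\le19\Lambda\rho\le10^4\Lambda^{9/2}\varepsilon T$. ∎

**Proof of the upper bound in Theorem 4.** Let $\varepsilon$ satisfy (F1). If there is no such $\varepsilon$, the bound is trivial. For $M=1$, use Theorem 1(a).

For $M\ge2$, define $\Lambda$ with $\delta=1/(8T)$. Split all experts into $M-1$ groups, each of total learning time at most $3T$. By (1), each group has at most $3\varepsilon T$ members. Its slot serves the member with the smallest ratio of services so far to $\tau_k$.

Among all reached pairs $(k,n)$, choose one minimizing $(X_k(n)+W_k(n))/n$, and deploy a uniformly random element of $u_{k,1},\dots,u_{k,n}$. This is the smoothing wrapper of [1, 4]. The spare slot ensures that $k\in S_t$. The choice in the first round is arbitrary.

Suppose $k^\star$ has been served $q$ times after $s$ rounds. Each member $k$ of its group has then been served at most $1+q\tau_k/\tau_{k^\star}$ times, so $s\le3\varepsilon T+3Tq/\tau_{k^\star}$. For $s\ge6\varepsilon T$, this gives $q\ge n_s:=\lceil s\tau_{k^\star}/(6T)\rceil$. By Lemmas 2 and 3(i), the expected regret in round $s+1$ is at most
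$$
\frac{2\,\mathbb EW_{k^\star}(n_s)}{n_s}+\mathbb P(\mathcal C^c)\le62\Lambda^{3/2}\,\frac{6\varepsilon T}{s}+\frac1T .
$$
The earlier rounds cost at most $7\varepsilon T$. Summing over $s$ gives $O(\Lambda^{5/2}\varepsilon T)$. ∎

## 6 Limitations and Future Work

Our general bounds differ by a factor $O(\Lambda^{9/2})$, and we have not optimized the constants. The procedures use the horizon, whereas the guarantee of [1] is anytime. They also depend on $\delta$. We do not know whether one procedure can be near-optimal at all confidence levels simultaneously.

The lower bound is a worst-case statement about what regret envelopes can guarantee. It does not assert that a particular learner, such as online gradient descent, postpones learning after good luck. It would be useful to find weak additional assumptions under which (F2) can be dropped.

## Appendix A. Lower Bounds

As in [1, 7], we compare $K$ perturbed games with a null game. Here the comparison is an exact coupling, so no divergence calculation is needed. Set $\kappa=e^{-61}$. We prove Theorem 2 and Proposition 1 with $c=\kappa/4$.

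### A.1 Construction of the games

An outcome consists of $K$ independent uniform signs $\omega_1,\dots,\omega_K$. The procedure may see all of them after each round. In game $h\in\{0,1,\dots,K\}$, expert $k$ has three decisions, with losses
$$
\mathsf{flat}_k:\ \tfrac12,\qquad
\mathsf{coin}_k:\ \tfrac12+\sigma\omega_k,\qquad
\mathsf{final}_k:\ \tfrac12-\Delta\,\mathbf 1\{k=h\}.
$$
The parameters $\sigma,\Delta\in[0,1/2]$ are chosen below. Losses extend linearly to averages of decisions.

For $h\ge1$, we have $L^\star=1/2-\Delta$. The experts follow the same rules in all games. With shared randomness, the runs in games $0$ and $h$ therefore agree until $\mathsf{final}_h$ is proposed.

### A.2 Condition (F1) fails

Take $\sigma=0$, $\Delta=\varepsilon/2$ and $s_k=\lfloor\min\{\tau_k,T\}\rfloor\ge1$. Expert $k$ uses $\mathsf{flat}_k$ for $s_k$ updates and $\mathsf{final}_k$ afterwards. The games are admissible, because
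$$
R_k(n)\le\Delta\min\{n,s_k\}\le U_k(\min\{n,s_k\})\le U_k(n).
$$
Every round contributes non-negative regret.

If some $\tau_h>T$, then $\mathsf{final}_h$ is never available, and the regret in game $h$ equals $\Delta T$.

Otherwise $\sum_k\tau_k>MT$, so $\sum_ks_k>MT/2$. In game $0$, let $F$ be the set of experts $k$ that complete $s_k$ updates within the first $\lfloor T/4\rfloor$ rounds. Then $\sum_{k\in F}s_k\le MT/4$, so some $h$ satisfies $\mathbb P(h\notin F)\ge1/2$. On this event, the first $\lfloor T/4\rfloor+1$ rounds of game $h$ each cost $\Delta$.

In both cases, $\mathrm{Reg}(T)\ge\varepsilon T/8$ with probability at least $1/2$. This proves Theorem 2 when (F1) fails. It also proves the lower bound of Theorem 4.

### A.3 Condition (F1) holds and (F2) fails

Steps 1 and 2 use only that $\varepsilon\le T^{-1/2}$ and that every $\tau_k$ is finite. Set
$$
\Delta=\kappa\varepsilon,\qquad \sigma=\frac{\Delta\sqrt T}{3}\le\frac\kappa3,\qquad H_k=\varepsilon\tau_k\ge1,\qquad Y_k(n)=X_k(n)-n\big(\tfrac12-\Delta\big).
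$$
Expert $k$ uses $\mathsf{flat}_k$ for $\lceil\tau_k\rceil$ updates. It then uses $\mathsf{coin}_k$ until $Y_k$ first reaches or exceeds $H_k/2$. At that point it *switches* permanently to $\mathsf{final}_k$.

**Step 1: Admissibility.** In every game, $R_k\le Y_k$ up to the switch, and $R_k$ is constant afterwards. For $n\le\tau_k$, we have $Y_k(n)=\Delta n\le U_k(n)$. The coin phase starts at
$$
Y_k(\lceil\tau_k\rceil)\le2\kappa H_k\le H_k/4 .
$$
From then on, up to and including the switch, $Y_k(n)\le H_k/2+\Delta+\sigma\le H_k\le U_k(n)$. So the envelope holds on every sample path.

**Step 2: Survival probabilities.** Give each expert an independent list of signs. Whenever expert $k$ is updated on $\mathsf{coin}_k$, take $\omega_k$ to be the next entry of its list. Draw all other signs independently. This does not change the law of any game.

Let $\mathcal A_k$ be the event that the first $T$ entries of list $k$ do not cause a switch. These events are independent, and they do not depend on the procedure or on $h$.

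During the coin phase, $Y_k/\sigma$ has increments $\pm1+3/\sqrt T$. Its initial distance from the switching level is at least
$$
x=\frac{H_k}{4\sigma}=\frac{3\tau_k}{4\kappa\sqrt T},\qquad\text{and}\qquad x\ge\frac1{4\sigma}\ge60 .
$$
Lemma 4 in Appendix B gives
$$
p_k:=\mathbb P(\mathcal A_k)\ge\min\{3/4,\ 6\tau_k/T\}. \tag{3}
$$

**Step 3: The procedure's own luck.** In game $0$, every available decision has mean loss $1/2$, and its loss lies within $\sigma$ of $1/2$. Let $Z=\sum_t(\ell(u^t,\xi^t)-1/2)$ in that game, and let $\mathcal G=\{Z\ge-3\Delta T/4\}$. By Azuma–Hoeffding,
$$
\mathbb P(\mathcal G^c)\le\exp\Big(-\frac{(3\Delta T/4)^2}{2\sigma^2T}\Big)=e^{-81/32}<\frac1{12}. \tag{4}
$$

**Step 4: Choosing the best expert.** Let $B=\{k:\tau_k>\delta T\}$, and set $\nu=\sum_{k\in B}\mathbf 1_{\mathcal A_k}$ and $\mu=\mathbb E\nu$. Since (F2) fails, $\sum_{k\in B}\tau_k>T$, so (3) gives $\mu\ge3/4$. Independence gives $\mathbb E\nu^2\le\mu^2+\mu\le3\mu^2$.

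By Cauchy–Schwarz and (4), $\mathbb E[\nu\mathbf 1_{\mathcal G^c}]\le\mu/2$. Thus
$$
\sum_{k\in B}\mathbb P(\mathcal A_k\cap\mathcal G)\ge\frac12\sum_{k\in B}p_k ,
$$
and some $h\in B$ satisfies
$$
\mathbb P(\mathcal A_h\cap\mathcal G)\ge p_h/2\ge\min\{3/8,\ 3\tau_h/T\}>\delta .
$$
On $\mathcal A_h$, the decision $\mathsf{final}_h$ is never proposed, so games $0$ and $h$ have identical runs. On $\mathcal A_h\cap\mathcal G$, the regret in game $h$ is therefore
$$
\mathrm{Reg}(T)=\Delta T+Z\ge\kappa\varepsilon T/4 .
$$
This completes the proof of Theorem 2. ∎

### A.4 Proof of Proposition 1

Choose $\varepsilon T=\min\{\sqrt T,\Phi(K)\}$. Then $\varepsilon\le T^{-1/2}$, and the common learning time is finite and at least $T/K$. Use game $1$ with the experts of Section A.3, and write $H$ for the common value of $H_k$. By (3) and independence, the probability that no $\mathcal A_k$ occurs is at most $\max\{1/4,e^{-6}\}=1/4$.

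Since $M=K$, all experts have equal update counts and hence equal UCB bonuses. So M-LCB chooses an advisor that minimizes $X_k$, or equivalently $Y_k$. On $\mathcal A_k$, we have $Y_k<H/2$ throughout the run, even after counting the warm-start update. Once expert 1 has switched, $Y_1$ stays at or above $H/2$.

Hence, if some $\mathcal A_k$ occurs, expert 1 is never the advisor after its switch, and every deployed decision has mean loss $1/2$. The regret is then $\Delta T+\sum_t(\ell(u^t,\xi^t)-L(u^t))$. The sum is a martingale with increments bounded by $\sigma$, so it obeys the tail bound (4). The regret is thus at least $\kappa\varepsilon T/4$ with probability at least $1-1/4-1/12=2/3$. ∎

## Appendix B. Auxiliary results

**Lemma 4 (Survival of a walk with drift).** Let $w_n$ be a simple symmetric random walk started at $0$, and let $x\ge60$. Then
$$
\mathbb P\big(w_n+3n/\sqrt T<x\ \text{ for all }n\le T\big)\ge\min\{3/4,\ 9\kappa x/\sqrt T\}.
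$$

*Proof.* If $x\ge5\sqrt T$, the event holds whenever $\max_{n\le T}w_n<2\sqrt T$. By Kolmogorov's maximal inequality, this has probability at least $3/4$.

Otherwise $\sqrt T>12$, so $\lambda=12/\sqrt T<1$. Let $\Gamma_n=x-w_n-\lambda n/4$. The process $e^{\lambda\Gamma_n}$ is a submartingale, because $\cosh\lambda\ge1+\lambda^2/2\ge e^{\lambda^2/4}$.

Stop when $\Gamma_n$ leaves $(0,5\sqrt T)$, which happens almost surely. Let $q$ be the probability of leaving at the top. At the exit time, $e^{\lambda\Gamma_n}$ is at most $e^{61}$ at the top and at most $1$ at the bottom. Optional stopping gives
$$
1+\lambda x\le e^{\lambda x}\le1+qe^{61},
$$
so $q\ge12\kappa x/\sqrt T$. After an exit at the top, the first case and the strong Markov property show that $\Gamma$ stays positive for $T$ further steps with probability at least $3/4$. ∎

We also use the following standard results.

- **Ville's inequality.** A non-negative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.
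- **Azuma–Hoeffding.** Suppose each of $T$ adapted variables has non-negative conditional mean and conditionally lies in an interval of length $w$. For $z>0$, their sum is at most $-z$ with probability at most $\exp(-2z^2/(Tw^2))$.
- **Chernoff bound.** Suppose independent variables in $[0,b]$ have total mean at most $s/(2e)$. Then their sum is at least $s$ with probability at most $2^{-s/b}$.
- **Hedge** [15, Theorem 2.2]. For every sequence $y_1,\dots,y_T\in[0,1]^K$, the exponential weights $p_t$ with learning rate $\sqrt{8\ln(K)/T}$ satisfy $\sum_t\langle p_t,y_t\rangle\le\min_k\sum_ty_{t,k}+\sqrt{T\ln(K)/2}$.
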